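\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Linear Complexity of Particle Swarm Optimization]{On the Linear Complexity of Particle Swarm Optimization\\ with Memory in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we prove that particle swarm optimization with inertia, finitely many particles and unregularized personal bests can minimize objectives with exponentially many local minima using a number of evaluations that is linear in the dimension~$d$.
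We let the weight of the social terms decay like a power of $d$ and update the memory at intervals of order $\log d$.
The multiplicative noise then produces heavy-tailed moves of single coordinates.
First, for separable objectives such as the Rastrigin function, we show that $\lceil1/\eps\rceil$ particles reach an error of $\eps$ per coordinate at a cost polynomial in $d$ and $1/\eps$, for every noise level below the explosion threshold.
The cost is linear in $d$ once the particles are unstable in mean square.
We then drop separability and show that, for sufficiently strong noise, two particles find an approximate coordinatewise global minimizer of any smooth objective of quadratic growth at linear cost.
This gives global optimality for classes of coupled multimodal objectives.
Both results hold for every weight parameter $\alpha\in[0,\infty]$ and use neither a mean-field limit nor the Laplace principle.
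Finally, we prove that the scaling of the social terms in the linear regime is necessary up to a logarithm.
\end{abstract}
\maketitle

\section{Introduction}

\noindent
Swarm methods are commonly used to search for a global minimizer
\begin{equation}
x^*\in\operatorname*{arg\,min}_{x\in\RR^d}\TE(x)
\end{equation}
of a nonconvex function of hundreds or thousands of variables, often with no more than a hundred agents.
Such a swarm cannot cover the domain.
If it succeeds, it must exploit some structure of $\TE$, and one would like to know which structure this is and how the cost depends on $d$.

We address this question for particle swarm optimization (PSO)~\cite{KE}, in the formulation proposed by Grassi and Pareschi~\cite{GP} and analyzed by Huang, Qiu and Riedl~\cite{HQR}.
Each of $N$ particles has a position $X^i$, a velocity $V^i$ and a personal best $Y^i$, which is initialized at $X^i_0$.
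Time is divided into rounds $n=0,1,\dots$, and during round $n$ the particles follow
\begin{equation}\label{eq:PSO}
\begin{split}
dX^i&=V^i\,dt,\\
m\,dV^i&=-\gamma V^i\,dt+\lambda_1(Y^i_n-X^i)\,dt+\lambda_2(y_n-X^i)\,dt\\
&\quad+\sigma_1\operatorname{diag}(Y^i_n-X^i)\,dB^{1,i}+\sigma_2\operatorname{diag}(y_n-X^i)\,dB^{2,i}
\end{split}
\end{equation}
with inertia $m>0$, friction $\gamma>0$ and independent Brownian motions $B^{1,i},B^{2,i}$ in $\RR^d$.
The consensus point is
\begin{equation}\label{eq:consensus}
y_n=\sum_{i=1}^Nw^i_nY^i_n,\qquad w^i_n=\frac{\exp(-\alpha\TE(Y^i_n))}{\sum_j\exp(-\alpha\TE(Y^j_n))}.
\end{equation}
We allow $\alpha=0$, which gives the plain average, and $\alpha=\infty$, for which $y_n$ is the classical global best.
Ties are broken by index.
A round consists of $\ell$ steps of length $\Delta t$, where a step means either
\begin{enumerate}[label=(S\arabic*),leftmargin=40pt]
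\item the exact solution of \eqref{eq:PSO} over the time $\Delta t$, or
\item one step of the semi-implicit scheme of \cite{GP,HQR}, which treats the friction implicitly and moves the position with the new velocity. In this case we assume $\lambda\Delta t^2<4m+2\gamma\Delta t$, where $\lambda=\lambda_1+\lambda_2$.
\end{enumerate}
At the end of the round, $\TE$ is evaluated at the current positions $X^i_{n+1}$, and the memory is updated by
\begin{equation}\label{eq:memory}
Y^i_{n+1}=\begin{cases}X^i_{n+1},&\text{if }\TE(X^i_{n+1})<\TE(Y^i_n)-\vartheta,\\ Y^i_n,&\text{else.}\end{cases}
\end{equation}
The choice $\vartheta=0$ is the original rule of \cite{KE}, see \cite[Remark~1.1]{HQR}.
A threshold $\vartheta>0$ is the sufficient decrease condition known from direct search~\cite{KLT}.
We use it in only one of our results.
In either case, $T$ rounds cost $N(T+1)$ evaluations of $\TE$.

We distribute a total drift $\lambda>0$ and a total noise $\sigma>0$ over the personal and the social terms according to
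\begin{equation}\label{eq:share}
\lambda_1=(1-c)\lambda,\quad\sigma_1^2=(1-c)\sigma^2,\qquad\lambda_2=c\lambda,\quad\sigma_2^2=c\sigma^2.
\end{equation}
We call $c\in(0,1/2]$ the \emph{social coupling} and set $\eta:=\sqrt{c(1-c)}$, so that $\eta^2\le c\le2\eta^2$.
The numbers $m,\gamma,\lambda,\sigma,\Delta t$ are the \emph{method parameters}.
They do not depend on $d$.

\subsection{Contribution}
Huang, Qiu and Riedl~\cite{HQR} prove mean-field convergence for well-prepared initial data and a regularized memory.
For PSO without memory they add a particle approximation whose rate in $N$ does not depend on $d$, and conclude that the method has polynomial complexity.
Their constants, however, are exponential in $\alpha$, and the Laplace principle relies on the mass near $x^*$, which is typically exponentially small in $d$.
It therefore remained open whether PSO is efficient as $d\to\infty$, even for their benchmark, the Rastrigin function.
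They also leave open the finite particle system with memory and the role that memory plays.

In this work we give a positive answer for the finite system \eqref{eq:PSO}--\eqref{eq:memory}.
The relevant quantity is a tail index $p>0$ determined by the method parameters.
It is smaller than $2$ when $\sigma$ exceeds the threshold of mean-square stability, which is $\sqrt{2\gamma\lambda}$ for (S1).
It tends to $0$ as $\sigma$ approaches the larger threshold at which the trajectories explode.

For separable objectives we show in Theorem~\ref{thm:sep} that $\lceil1/\eps\rceil$ particles achieve $\TE-\min\TE\le\eps d$ with probability $1-\eps$.
This takes $d\cdot\mathrm{poly}(1/\eps)$ evaluations if $p<2$ and $d^{2p}\cdot\mathrm{poly}(1/\eps)$ evaluations otherwise.
Theorem~\ref{thm:gen} requires no separability.
It states that, for small $p$, two particles find within $O(d)$ evaluations a point at which a line search over a long interval gains at most $\eps$, in all but $\eps d$ coordinate directions.
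For coupled multimodal objectives that satisfy a coordinatewise tractability condition, this yields a global minimizer up to any accuracy, see Corollary~\ref{cor:gen}.

The mechanism differs from that of the mean-field theory.
Between two memory updates, the coordinates of a particle relax to independent heavy-tailed laws.
For $c\asymp d^{-2/p}$ a proposal rarely has more than one large coordinate, and the personal best keeps the successful ones.
The consensus point merely sets the size of these moves, which is why $\alpha$ is arbitrary.
The main difficulty is that no additive noise is present, so a coordinate in which the swarm agrees is no longer explored.
In the separable case we show that the memory protects every good coordinate, and that the swarm then combines good coordinates held by different particles.
In the general case we show that agreement forms too slowly to stop the search.

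Two restrictions should be stated clearly.
The coupling $c$ decays with $d$, which Theorem~\ref{thm:freeze} shows to be unavoidable.
Moreover, we need $\ell\gtrsim\log d$.
For (S1) this is a choice of the time between two evaluations.
For (S2) it means that the memory is updated less often than in the usual implementation $\ell=1$, which we do not cover.

\subsection{Prior Arts}
The mean-field approach has been developed further for consensus-based optimization (CBO) with memory in \cite{Riedl,BGP} and for the long-time behavior of PSO in \cite{BHK}.
These works locate the minimizer by taking $\alpha$ large.
In \cite{HKT} it is shown that the admissible parameter ranges of \cite{HQR} shrink as the regularizations are removed, and \cite{BDY} derives a continuous-time limit that retains the exact personal and global bests.

Closest to our aim is the work of Bonandin, Riedl and Veneruso~\cite{BRV}, see also \cite{FR}.
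Through a mean-field analysis, they show that anisotropic CBO exploits additive separability, with a complexity that is linear in $d$ for fully separable objectives.
That method is of first order and has no memory.
Our results include inertia and exact memory, hold for all $\alpha$, and extend to objectives that are not separable.

For the classical discrete algorithm, stagnation at points that are not even locally optimal is a known obstacle~\cite{LW,RSW}.
It is usually removed by adding noise or forced steps~\cite{LW,SW}.
Difficulties specific to high dimensions were pointed out in \cite{HW}.
Blackwell and Bratton~\cite{BB} observed that a stagnating particle has power-law tails and traced them to the multiplicative noise.
Herrmann, Erskine and Joyce~\cite{HEJ} found in simulations that PSO performs best near the margin of instability.
Both observations underlie our analysis, and we take the tail asymptotics from the theory of Kesten~\cite{Kesten} in the form of Guivarc'h and Le Page~\cite{GL}.
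The idea that sparse or coordinatewise heavy-tailed mutations suit separable problems comes from evolutionary computation~\cite{MS,HGAK}.

\subsection{Organization}
Section~\ref{sec:round} describes a single round and reduces PSO to a dynamics of the personal bests.
Sections~\ref{sec:sep} and~\ref{sec:gen} treat separable and general objectives, respectively.
Section~\ref{sec:freeze} contains the lower bound, and Section~\ref{sec:concl} collects open questions.

\section{Analysis of PSO between Two Memory Updates}\label{sec:round}

\noindent
We first specify the objectives and initial data under consideration.
A subscript $k$ or $j$ on a vector denotes a coordinate, and $e_k$ is the $k$th unit vector.

\begin{assum}
There are constants $L\ge1$ and $\mu\in(0,1]$ such that
\begin{enumerate}[label=A\arabic*,labelsep=10pt,leftmargin=35pt]
\item\label{A1} $\TE\in\mathcal C^2(\RR^d)$ has a global minimizer $x^*$ with value $\underline\TE$, and for all $x$ it holds $\|\nabla^2\TE(x)\|\le L$ and $\TE(x)-\underline\TE\ge\mu|x-x^*|^2-d/\mu$,
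\item\label{A2} the pairs $(X^i_0,V^i_0)$ are i.i.d., each $X^i_{0,k}$ has a density bounded by $1/\mu$, and $\EE\exp(\mu|X^i_{0,k}-x^*_k|)\le2$ as well as $\EE\exp(\mu|V^i_{0,k}|)\le2$.
\end{enumerate}
In Section~\ref{sec:sep} only, we assume in addition that
\begin{enumerate}[label=A\arabic*,labelsep=10pt,leftmargin=35pt,start=3]
\item\label{A3} $\TE(x)-\underline\TE=\sum_kf_k(x_k-x_k^*)$ with $f_k(0)=0$ and $f_k(t)\ge\mu t^2$, where $|f_k'(t)|\ge\mu|t|$ whenever $|t|\le\mu$ or $|t|\ge1/\mu$,
\item\label{A4} the density of $X^i_{0,k}$ is at least $\mu$ on $[x_k^*-\mu,x_k^*+\mu]$.
\end{enumerate}
\end{assum}

Assumption~\ref{A3} excludes spurious critical points of $f_k$ only very close to and very far from the minimizer.
Assumption~\ref{A4} concerns one-dimensional marginals, so the initial mass near $x^*$ may be exponentially small.
The Rastrigin function
\begin{equation}\label{eq:rastrigin}
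\TE(x)=\sum_kf(x_k),\qquad f(t)=t^2+\tfrac52(1-\cos2\pi t),
\end{equation}
with the Gaussian initialization of \cite[Section~5.2]{HQR} satisfies \ref{A1}--\ref{A4} with $L=2+10\pi^2$ and $\mu=1/16$ in every dimension.

From now on $x^*=0$ and $\underline\TE=0$.
The letter $C$ denotes constants that depend only on $L$, $\mu$ and the method parameters.

\subsection{Heavy Tails of a Single Coordinate}
Fix a round $n$, a particle $i$ and a coordinate $k$.
Write $\Delta=y_{n,k}-Y^i_{n,k}$, $z=X^i_k-Y^i_{n,k}-c\Delta$ and $v=V^i_k$.
The processes $B=\sqrt{1-c}\,B^{1,i}_k+\sqrt c\,B^{2,i}_k$ and $B'=-\sqrt c\,B^{1,i}_k+\sqrt{1-c}\,B^{2,i}_k$ are independent Brownian motions, and \eqref{eq:PSO} together with \eqref{eq:share} becomes
\begin{equation}\label{eq:osc}
dz=v\,dt,\qquad m\,dv=-(\gamma v+\lambda z)\,dt-\sigma z\,dB+\sigma\eta\Delta\,dB'.
\end{equation}
One step therefore maps $\xi=(z,v)$ to $M\xi+\eta\Delta b$, where the law of $(M,b)$ depends only on the method parameters.
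The matrix $M$ is a function of $B$.
Given $B$, the vector $b$ is centered Gaussian with a nondegenerate first component.
For (S2) we have explicitly
\[
M=\begin{pmatrix}1-g\Delta t&m'\Delta t\\-g&m'\end{pmatrix},\quad m'=\frac m{m+\gamma\Delta t},\quad g=\frac{\lambda\Delta t+\sigma B_{\Delta t}}{m+\gamma\Delta t},\quad b=\frac{\sigma B'_{\Delta t}}{m+\gamma\Delta t}\binom{\Delta t}1.
\]
With i.i.d.\ copies $(M_j,b_j)$ and $\Pi_j=M_j\cdots M_1$ we define
\[
\Lambda=\inf_j\tfrac1j\EE\log\|\Pi_j\|\qquad\text{and}\qquad\kk(s)=\lim_{j\to\infty}(\EE\|\Pi_j\|^s)^{1/j}.
\]
The Lyapunov exponent $\Lambda$ is negative precisely if \eqref{eq:osc} with $\Delta=0$ is almost surely exponentially stable.
We rely on the following result.

\begin{thm}[{\cite[Theorems A and C]{GL}}]\label{thm:GL}
Let $(M_j,b_j)$ be i.i.d.\ in $GL_2(\RR)\times\RR^2$, and let $\|M\|$, $\|M^{-1}\|$ and $|b|$ have moments of all orders.
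Assume that the support of $M$ leaves no finite union of lines invariant and contains a matrix with a simple dominant eigenvalue.
\begin{enumerate}[label=(\alph*),leftmargin=30pt]
\item The function $\kk$ is strictly convex. For each $s>0$ there is a positive, continuous, $s$-homogeneous function $H_s$ on $\RR^2\setminus\{0\}$ with $\EE H_s(M\xi)=\kk(s)H_s(\xi)$.
\item Let moreover $\Lambda<0$ and $\kk(p)=1$ with $p>0$, and let the maps $\xi\mapsto M\xi+b$ have no common fixed point. Then $\Xi=\sum_jM_1\cdots M_{j-1}b_j$ has the unique stationary law. As $t\to\infty$, the measures $t^p\,\PP(\Xi/t\in\cdot)$ converge to a nonzero homogeneous measure, on sets that are bounded away from $0$ and have negligible boundary. The limit is invariant under multiplication by the random matrix $M$.
\end{enumerate}
\end{thm}

\begin{lem}\label{lem:tail}
Let $\Lambda<0$.
Then $\kk(p)=1$ for a unique $p>0$, and $\kk<1$ on $(0,p)$.
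The first component $W$ of $\Xi$ has an even, positive density $\psi$, which is nonincreasing on $(0,\infty)$.
There are $\varkappa,t_0>0$ such that
\begin{equation}\label{eq:psi}
\tfrac12\varkappa t^{-1-p}\le\psi(t)\le2\varkappa t^{-1-p}\quad\text{for }t\ge t_0,\qquad\psi(t)\le Ct^{-1-p}\quad\text{for }t>0.
\end{equation}
\end{lem}

\begin{proof}
The determinant of $M$ is a positive constant, and all moments in Theorem~\ref{thm:GL} are finite.
For (S2) the trace of $M$ ranges over $\RR$.
For (S1) the It\^o and Stratonovich forms of \eqref{eq:osc} agree.
By the support theorem~\cite{SV}, the support of $M$ then contains the flows with $dB$ replaced by $u\,dt$, $u\in\RR$, for which $\operatorname{tr}M/\sqrt{\det M}$ covers $[-2,\infty)$.

In both cases the support thus contains a multiple of a matrix conjugate to an irrational rotation, which preserves no finite union of lines.
It also contains a matrix with a simple dominant eigenvalue larger than $1$.
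Products of matrices from a small neighborhood of the latter grow exponentially, so $\kk(s)\to\infty$ as $s\to\infty$.
Since $\kk(0)=1$, and since $\Lambda<0$ gives $\kk(s)<1$ for small $s>0$, the first claim follows from convexity.

There is no common fixed point because $b$ is conditionally nondegenerate.
The support of the limit measure in Theorem~\ref{thm:GL}(b) is invariant under the irrational rotation and therefore contains all directions.
Hence $t^p\,\PP(|W|>t)$ has a positive limit.
Given $B$, the variable $W$ is centered Gaussian with positive variance, which yields the stated shape of $\psi$.
The monotone density theorem \cite[Theorem~1.7.2]{BGT} now gives $\psi(t)\sim\varkappa t^{-1-p}$.
For $t\le t_0$ we use $\psi(t)\le1/(2t)$.
\end{proof}

The next lemma locates the ranges of $p$ used below and shows that they are not empty.

\begin{lem}\label{lem:window}
Fix $m,\gamma,\lambda,\Delta t$.
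Let $\sigma_*^2=2\gamma\lambda$ for (S1) and $\sigma_*^2=2\gamma\lambda-\gamma\lambda^2\Delta t^2/(2m+\gamma\Delta t)$ for (S2).
Then the explosion threshold $\sigma_c=\inf\{\sigma>0:\Lambda\ge0\}$ satisfies $\sigma_*<\sigma_c<\infty$.
For $\sigma<\sigma_c$ it holds $p<2$ if and only if $\sigma>\sigma_*$.
Moreover, $p\to0$ as $\sigma\uparrow\sigma_c$.
\end{lem}

\begin{proof}
Let $\Delta=0$.
By variation of constants, $\EE z^2$ solves a renewal equation with an exponentially decaying source.
Its kernel is $\sigma^2$ times the squared impulse response of the noiseless system.
The variance formulas for the damped oscillator and for the autoregression of order two show that the kernel has mass $\sigma^2/\sigma_*^2$.
Thus $\kk(2)>1$ if and only if $\sigma>\sigma_*$.
For $\sigma\le\sigma_*$, strict convexity gives $\Lambda\le\log\kk(1)<0$.

For large $\sigma$ we have $\Lambda>0$.
Indeed, for (S2) the ratio of consecutive values of $z$ is conditionally Gaussian with standard deviation proportional to $\sigma$, so $\Lambda-\log\sigma$ is bounded from below.
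For (S1) we measure time in units of $(m/\sigma)^{2/3}$ and obtain $\ddot z+\gamma'\dot z+\lambda'z=-z\dot B$ with $\gamma',\lambda'\to0$ as $\sigma\to\infty$.
The limiting flow has determinant $1$ and is strongly irreducible and noncompact, as in the previous proof.
Its exponent is therefore positive by Furstenberg's theorem~\cite{BL}, and the exponent is continuous at irreducible laws~\cite{FK}.

As an infimum of continuous functions, $\Lambda$ is upper semicontinuous in $\sigma$.
Hence $\Lambda\ge0$ at $\sigma_c$, and $\sigma_*<\sigma_c<\infty$.
At $\sigma_c$, Jensen's inequality gives $\kk\ge1$, and strict convexity then gives $\kk(s)>1$ for every $s>0$.
By Theorem~\ref{thm:GL}(a) there is a $j$ with $\inf_{|\xi|=1}\EE|\Pi_j\xi|^s>1$.
This inequality persists for $\sigma$ near $\sigma_c$, and iterating it shows $\kk(s)>1$, that is, $p<s$.
\end{proof}

In the remainder of the paper we assume $\Lambda<0$.

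\subsection{Reduction to the Dynamics of the Personal Bests}
Let $\Delta^i_n=y_n-Y^i_n$.
We say that a process $(Y^i_n)$, adapted to a filtration $(\CF_n)$, follows the \emph{reduced dynamics with precision $\zeta$} if it obeys \eqref{eq:consensus} and \eqref{eq:memory} with $X^i_{n+1}=Y^i_n+Z^i_n$, where
\begin{equation}\label{eq:reduced}
Z^i_n=c\Delta^i_n+S^i_n+\rho^i_n,\qquad S^i_{n,k}=\eta\Delta^i_{n,k}W^i_{n,k},\qquad|\rho^i_{n,k}|\le\zeta.
\end{equation}
Here, given $\CF_n$, the pairs $(W^i_{n,k},\rho^i_{n,k})$ are independent over $i$ and $k$, and each $W^i_{n,k}$ has density $\psi$.

\begin{lem}\label{lem:reduction}
Fix initial data such that $|V_0^i|\le R$ and such that $\{\TE\le\max_i\TE(X^i_0)\}$ lies in the ball of radius $R\ge1$ around $0$.
There is a constant $C_0$ with the following property.
If $\zeta\in(0,1)$ and $\ell\ge C_0\log(2NTdR/\zeta)$, then, with probability at least $1-\zeta$, the personal bests of PSO coincide up to round $T$ with a process following the reduced dynamics with precision $\zeta$.
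\end{lem}

\begin{proof}
For each $n,i,k$ let $\xi_n$ be the state of \eqref{eq:osc} at the beginning of the round, and draw an independent copy $\Xi$ of the stationary vector.
Let $\Xi'$ be the image of $\Xi$ under the $\ell$ maps $\xi\mapsto M\xi+b$ of this round, and let $\Pi$ be the product of their matrices.
Then $\Xi'$ is again stationary, and the state at the end of the round is
\[
\eta\Delta\,\Xi'+\Pi(\xi_n-\eta\Delta\,\Xi).
\]
Let $W$ and $\rho$ be the first components of $\Xi'$ and of the second summand.
This gives \eqref{eq:reduced} apart from the bound on $\rho$.

Put $s=\min\{p,1\}/2$, so that $\EE|\Xi|^s<\infty$ and $\EE\|\Pi\|^s\le Ce^{-\ell/C}$.
We have $|\Delta|\le2R$, and the center $Y^i_{n,k}+c\Delta$ moves by at most $2R$ between rounds.
Hence $\EE|\xi_{n+1}|^s\le Ce^{-\ell/C}\EE|\xi_n|^s+CR^s$, and so $\EE|\xi_n|^s\le CR^s$ for all $n$ if $C_0$ is large.
By Markov's inequality, some $|\rho|$ exceeds $\zeta$ before round $T$ with probability at most $CNTd\,e^{-\ell/C}(R/\zeta)^s\le\zeta$.
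To define the reduced process, replace each $\rho$ by $\rho\one_{|\rho|\le\zeta}$.
After the first round in which this makes a difference, continue with fresh variables $W$ and with $\rho=0$.
\end{proof}

Let us now fix the setting of Sections~\ref{sec:sep} and~\ref{sec:gen}.
Let $\eps>0$ be small and $N\le2/\eps$.
Given $\tau>0$ and a large number $A\ge\max\{2/\eps,\tau,1/\tau\}$, we choose the coupling, the number of rounds and their length such that
\begin{equation}\label{eq:tuning}
\eta=(Ad)^{-1/p},\qquad T=\lceil\tau Ad\rceil,\qquad\ell\ge20C_0\log(Ad).
\end{equation}
In particular, $\tau\le T\eta^p\le2\tau$.
By \ref{A2} and Jensen's inequality, the eighth moments of $|X^i_0|^2/d$ and $|V^i_0|^2/d$ are bounded in terms of $\mu$.
So with probability at least $1-\eps^2$, all these quantities are at most $\eps^{-1/2}$.
On this event, \ref{A1} and $|\nabla\TE|^2\le2L\TE$ give
\begin{equation}\label{eq:apriori}
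\TE(x),\ |x|^2,\ |\nabla\TE(x)|^2,\ |\Delta^i_n|^2\ \le\ C(L,\mu)\,d/\sqrt\eps\ \le\ d/\eps
\end{equation}
for all $i,n$ and all $x$ with $\TE(x)\le\max_i\TE(X_0^i)$.

We condition on this event, which at most doubles the expectation of a nonnegative function of the initial data.
We then pass to the reduced dynamics with $\zeta=(Ad)^{-10}$.
These two modifications change probabilities by at most $2\eps^2$, and all lemmas below refer to the modified process.
We write $\PP_n$ and $\EE_n$ for conditioning on $\CF_n$, and omit the indices $i$ and $n$ when they are fixed.
By $\nu$ we denote an independent random round, uniform on $\{0,\dots,T-1\}$.

Set $(q,\beta)=(p,d\eta^p)$ if $p<2$ and $(q,\beta)=(3/2,d\sqrt\eta)$ if $p\ge2$.
Then $d\eta^2\le d\eta^q\le\beta$ and $\zeta(dT)^2\le\beta$.
By \eqref{eq:psi} and \eqref{eq:apriori}, for $h\in(0,1)$,
\begin{equation}\label{eq:trunc}
\EE_n\min\{1,S_k^2/h^2\}\le C(\eta|\Delta_k|/h)^q\qquad\text{and}\qquad\sum_k|\Delta_k|^q\le d/\eps.
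\end{equation}
We call $h$ \emph{admissible} if $\beta/(\eps h^2)$ lies below a sufficiently small constant, so that
\begin{equation}\label{eq:small}
\sum_k\EE_n\min\Big\{1,\frac{S_k^2}{h^2}\Big\}\le\frac{C\beta}{\eps h^2}\le\frac12,\qquad\eta\sqrt{d/\eps}\le\min\Big\{\frac h4,\frac1{t_0}\Big\},\qquad\frac{(c+\zeta)d}\eps\le h^2.
\end{equation}
The following lemma says that PSO realizes any improving move of a single coordinate at a rate of order $\eta^p$.

\begin{lem}\label{lem:jump}
Let $h$ be admissible, $|\Delta_k|\ge r>0$ and $R\ge1$.
Let $I\subset[-R,R]$ be an $\CF_n$-measurable interval such that $\TE(Y+te_k)\le\TE(Y)-g$ for all $t\in I$, where $g\ge0$.
Then
\[
\PP_n\Big(c\Delta_k+S_k\in I,\ \ \sum_{j\ne k}S_j^2\le h^2,\ \ \TE(Y+Z)\le\TE(Y)-g+3Lh^2\Big)\ge\frac\varkappa8\,\frac{|I|\,(\eta r)^p}{(2R)^{1+p}}.
\]
\end{lem}

\begin{proof}
With $s=\eta|\Delta_k|\le1/t_0$, the density of $t=c\Delta_k+S_k$ on $I$ is at least $\psi(2R/s)/s\ge\frac12\varkappa s^p(2R)^{-1-p}$.
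Condition on a value $t\in I$ and put $x=Y+te_k$.
Then $Y+Z=x+S'+v$, where $S'=S-S_ke_k$ and $|v|\le(c+\zeta)\sqrt{d/\eps}$.
By \eqref{eq:apriori} and \eqref{eq:small}, both $|v|$ and $|\nabla\TE(x)||v|$ are at most $h^2$, and $|S'|\le h$ with probability at least $1/2$.
Since $S'$ is symmetric, with probability at least $1/4$ we have both $|S'|\le h$ and $\langle\nabla\TE(x),S'\rangle\le0$.
In that case Taylor's formula gives $\TE(Y+Z)\le\TE(x)+h^2+2Lh^2$.
\end{proof}

\section{Analysis of PSO for Separable Objectives}\label{sec:sep}

\noindent
In this section we assume \ref{A1}--\ref{A4} and use the original memory rule $\vartheta=0$.
For an exponent $a$ determined below, we take
\begin{equation}\label{eq:tuningsep}
N=\lceil1/\eps\rceil,\qquad\tau=\eps^{-18-8p},\qquad A=\begin{cases}\eps^{-a},&\text{if }p<2,\\\eps^{-a}d^{2p-1},&\text{if }p\ge2.\end{cases}
\end{equation}
Then $\beta$ equals $\eps^a$ or $\eps^{a/(2p)}$, respectively, and does not depend on $d$.

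\subsection{Preservation of Good Coordinates}
The rule \eqref{eq:memory} only compares values of the sum $\sum_kf_k$.
A good coordinate can therefore deteriorate whenever the others improve.
To control this effect we consider the three levels
\[
v\in\{u,\ \eps/4,\ U\},\qquad u=\eps^{10},\quad U=\eps^{-5}.
\]
Fix a smooth nondecreasing function $\Phi$ that vanishes on $[0,2]$ and equals $1$ on $[3,\infty)$.
For the two small levels let $\Phi_v(s)=\Phi(s/v)$, and let $\Phi_U(s)=\int_0^s\Phi(s'/U)\,ds'$.
Put $\varphi_k=\Phi_v\circ f_k$.

\begin{lem}\label{lem:protect}
If $a$ is large enough, then for all small $\eps$ there is an admissible $h\le\eps^6$, and for every particle and each of the three levels it holds
\[
\sum_{n<T}\sum_k\EE\Big[\big(\EE_n[\varphi_k(Y_{n+1,k})-\varphi_k(Y_{n,k})]\big)_+\Big]\le\eps^{10}d.
\]
\end{lem}

\begin{proof}
Call $\{v\le f_k\le4v\}$ the \emph{wall} for the small levels, and $\{f_k\ge U\}$ the wall for $v=U$.
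By \ref{A3} and $\mu t^2\le f_k(t)\le Lt^2/2$, we have $|f_k'|\ge\eps^5/C$ on the wall.
The number $P=\eps^{-11}$ thus bounds $1/|f_k'|$ on the wall, and it bounds $\Phi_v'$ and $|\varphi_k''|$ everywhere.

Let $h\le\eps^6$ be admissible.
Then $Lh\le|f_k'|/2$ on the wall, and a step of length at most $3h$ starting in $\{f_k<v\}$ increases $f_k$ by at most $v$.
We abbreviate $f_k'=f_k'(Y_k)$ and $\zeta'=2L\zeta\sqrt{d/\eps}$, and note that $T\zeta'\le C\beta/\eps\le1$.
Define
\[
\delta_k=f_k(Y_k+Z_k)-f_k(Y_k),\qquad\Theta_k=-\sum_{j\ne k}\delta_j,\qquad\Gamma=(\Theta_k-\delta_k)_+ .
\]
The proposal is accepted if and only if $\delta_k<\Theta_k$.
Given $\CF_n$, the variable $\Theta_k$ is independent of $(W_k,\rho_k)$.
The gain $\Gamma=\TE(Y_n)-\TE(Y_{n+1})$ sums to at most $d/\eps$ over all rounds.
Let $D_k$ denote the increment of $\varphi_k$ in the current round.

\noindent\textit{Step 1: A lower bound for the gain.}
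Let $Y_k$ lie on the wall.
With probability at least $\PP(1\le W\le2)>0$ we have $1\le|W_k|\le2$ and $f_k'S_k\le0$.
The step $c\Delta_k+S_k$ then points downhill and has length between $\eta|\Delta_k|/2$ and $h$.
Hence $\delta_k\le-|f_k'|\eta|\Delta_k|/4+\zeta'$, and independence gives
\begin{equation}\label{eq:gain}
\EE_n(\Theta_k)_++\PP_n(\Theta_k>0)\,|f_k'|\,\eta|\Delta_k|\le C(\EE_n\Gamma+\zeta').
\end{equation}

\noindent\textit{Step 2: Long steps.}
On the wall we have $D_k\le P(\Theta_k)_+$ and use \eqref{eq:gain}.
Below the wall we have $D_k\le P(\Theta_k-v)_+$, whereas $\Gamma\ge(\Theta_k-v)_+$ on the event $|S_k|\le h$, which has probability at least $1/2$.
Above the wall, which concerns only the small levels, $D_k\le0$.
In all cases
\[
\EE_n[D_k;|S_k|>h]\le CP\,\PP_n(|S_k|>h)\,(\EE_n\Gamma+\zeta').
\]
By \eqref{eq:small}, the expectations of the right-hand sides sum over $k$ and $n$ to at most $CP\beta d/(\eps h)^2$.

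\noindent\textit{Step 3: Short steps.}
If $|S_k|\le h$, then $D_k\le0$ unless $Y_k$ lies on the wall, so let us assume the latter.
We claim that
\[
D_k\le\one_{\Theta_k>0}\,\big(\varphi_k(Y_k+Z_k)-\varphi_k(Y_k)\big).
\]
Indeed, if $\Theta_k\le0$, only proposals that decrease $f_k$ are accepted.
If $\Theta_k>0$, only proposals that increase $f_k$ are rejected.
The two factors on the right-hand side are independent, and $S_k$ is symmetric.
Taylor's formula, \eqref{eq:trunc} and $c|\Delta_k|+\zeta\le|f_k'|$ therefore yield
\begin{equation}\label{eq:short}
\EE_n[D_k;|S_k|\le h]\le CP\,\PP_n(\Theta_k>0)\Big(|f_k'|\,c|\Delta_k|+h^{2-q}(\eta|\Delta_k|)^q\Big)+CP\zeta'.
\end{equation}
The last term sums to at most $CP\beta d/\eps$.

If $p<2$, we use $\sum_k|f_k'||\Delta_k|\le d/\eps$ and $c\le2\eta^ph^{2-p}$.
The first term in \eqref{eq:short} then sums to at most $CP\tau h^{2-p}d/\eps$.

If $p\ge2$, the bracket in \eqref{eq:short} is at most $|f_k'|\eta|\Delta_k|\cdot3P\sqrt\eta\,(1+|\Delta_k|)$.
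By \eqref{eq:gain}, the first term is then at most $CP^2\sqrt\eta\,(1+|\Delta_k|)(\EE_n\Gamma+\zeta')$.
Its expectation sums to at most $CP^2\beta d/\eps^2$.

\noindent\textit{Step 4: Choice of $h$ and $a$.}
Let $h\le\eps^6$ be a power of $\eps$ which, if $p<2$, satisfies $P\tau h^{2-p}/\eps\le\eps^{11}$.
Then choose $a$ so large that $P^2\beta/(\eps h)^2\le\eps^{11}$ and $A\ge\tau$.
With these choices $h$ is admissible, and the total is at most $C\eps^{11}d\le\eps^{10}d$.
\end{proof}

\subsection{Convergence of PSO to the Global Minimizer}
By Lemma~\ref{lem:jump}, a particle optimizes every coordinate in which it differs from the consensus point.
By Lemma~\ref{lem:protect}, it does not lose these coordinates again.
We now show that these two facts force the best particle to be good in almost all coordinates.

\begin{thm}\label{thm:sep}
Let \ref{A1}--\ref{A4} hold, and let $\Lambda<0$, $\vartheta=0$ and $\alpha\in[0,\infty]$.
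There are $a,\eps_0>0$, depending only on $L$, $\mu$ and the method parameters, such that for all $d\ge1$ and $\eps\le\eps_0$, PSO with the choices \eqref{eq:tuning} and \eqref{eq:tuningsep} satisfies
\[
\PP\Big(\min_i\TE(Y^i_T)-\underline\TE\le\eps d\Big)\ge1-\eps.
\]
The number of evaluations of $\TE$ is at most $\eps^{-a-20-8p}d$ if $p<2$, and at most $\eps^{-a-20-8p}d^{2p}$ if $p\ge2$.
\end{thm}

\begin{remark}
By \ref{A3}, the best particle has a mean squared error of at most $\eps/\mu$ per coordinate.
Replacing $\eps$ by $\eps/d$ gives $\TE-\underline\TE\le\eps$ at a cost polynomial in $d/\eps$.
By Lemma~\ref{lem:window}, the theorem applies to every $\sigma\in(0,\sigma_c)$, with linear cost for $\sigma\in(\sigma_*,\sigma_c)$.
In the latter range the second moments of \eqref{eq:osc} grow exponentially.
The proof uses only that $y_n$ is a convex combination in which the best particle has weight at least $1/N$, so $\alpha$ may also follow any cooling schedule.
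\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $r=\sqrt{3u/\mu}$ and $R=2\sqrt{U/\mu}$.

\noindent\textit{Step 1: Consequences of Lemma~\ref{lem:protect}.}
For a small level $v$, let $n^i_k(v)$ be the first round with $f_k(Y^i_{n,k})\le2v$.
We say that $(i,k)$ is \emph{lost} at level $v$ if $f_k(Y^i_{n,k})>3v$ in a later round $n\le T$.
Between these two rounds $\varphi_k$ rises from $0$ to $1$.
By optional stopping, the expected number of lost pairs is thus at most $N\eps^{10}d$.
For the large level we have $(s-3U)_+\le\Phi_U(s)\le s^2/U$.
Together with \ref{A2} this gives
\begin{equation}\label{eq:UI}
\EE\sum_k\big(f_k(Y^i_{n,k})-3U\big)_+\le C\eps^5d\qquad\text{for all }n\le T.
\end{equation}

\noindent\textit{Step 2: Disagreement leads to optimization.}
Call a round $n<n^i_k(u)$ \emph{open} for $(i,k)$ if $f_k(Y^i_{n,k})\le4U$ and $|\Delta^i_{n,k}|\ge r$.
In an open round we apply Lemma~\ref{lem:jump} with $I=\{t:|Y^i_{n,k}+t|\le\sqrt{u/L}\}\subset[-2R,2R]$ and $g=3u/2$.
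On the event in that lemma the proposal is accepted and $n^i_k(u)=n+1$.
This has conditional probability at least
\[
\sqrt u\,(\eta r)^pR^{-1-p}/C\ge\eta^p\eps^{8+8p}.
\]
The expected number of open rounds is therefore at most $\eta^{-p}\eps^{-8-8p}$.
By the choice of $\tau$, the round $\nu$ is open for $(i,k)$ with probability at most $\eps^{10}$.

\noindent\textit{Step 3: Regular coordinates.}
From now on all quantities refer to round $\nu$.
Put $F_k=\max_if_k(Y^i_k)$ and call $k$ \emph{regular} if
\begin{enumerate}[label=(\roman*),leftmargin=35pt]
\item $F_k\le4U$,
\item every particle satisfies $|\Delta^i_k|<r$ or $f_k(Y^i_k)\le3u$,
\item some particle satisfies $f_k(Y^i_k)\le3\eps/4$.
\end{enumerate}
If (i) holds and (ii) fails, then some $(i,k)$ is lost at level $u$ or has $\nu$ as an open round.
If (iii) fails, then some $(i,k)$ is lost at level $\eps/4$, or no particle starts with $f_k\le\eps/2$.
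By \ref{A4}, the latter has probability at most $2\exp(-N\sqrt\eps/C)\le\eps^{10}$.
So the expected number of irregular coordinates satisfying (i) is at most $C\eps^9d$.
If (i) fails, then $F_k\le4\sum_i(f_k(Y^i_k)-3U)_+$.
By \eqref{eq:UI}, the sum $J$ of $F_k$ over all irregular coordinates thus satisfies
\[
\EE J\le CU\eps^9d+CN\eps^5d\le C\eps^4d.
\]
Consequently, $(N+1)J\le\eps d/8$ with probability at least $1-C\eps^2$.

\noindent\textit{Step 4: Recombination.}
Let $b$ be the best particle, so that $w^b\ge1/N$.
For regular $k$ let $G_k=\{i:f_k(Y^i_k)\le3u\}$.
Then $|Y^i_k|\le r$ for $i\in G_k$, and $|Y^i_k-y_k|<r$ for $i\notin G_k$.
Hence
\begin{equation}\label{eq:weights}
\Big|y_k\sum_{i\in G_k}w^i\Big|=\Big|\sum_{i\in G_k}w^iY^i_k+\sum_{i\notin G_k}w^i(Y^i_k-y_k)\Big|\le r.
\end{equation}
Let $K$ be the set of regular $k$ with $|y_k|>Nr$, and put
\[
\omega=3u+L(N+1)^2r^2+2LRr\le C\eps^{5/2}.
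\]
For regular $k\notin K$, all particles satisfy $|Y^i_k|\le(N+1)r$ and thus $f_k(Y^i_k)\le\omega$.
For $k\in K$, inequality \eqref{eq:weights} shows that $b\notin G_k$.
Every $i\notin G_k$ then has $|Y^i_k-Y^b_k|\le2r$, and hence $|f_k(Y^i_k)-f_k(Y^b_k)|\le\omega$.
Comparing an arbitrary particle $i$ with $b$ coordinate by coordinate gives
\[
0\le\TE(Y^i)-\TE(Y^b)\le J+\omega d-\sum_{k\in K:\,i\in G_k}f_k(Y^b_k).
\]
Summing over $i$, we find that the coordinates $k\in K$ with $G_k\ne\emptyset$ contribute at most $N(J+\omega d)$ to $\TE(Y^b)$.
If $k\in K$ and $G_k=\emptyset$, then (iii) gives $f_k(Y^b_k)\le3\eps/4+\omega$.
Altogether, on the event of Step~3,
\[
\TE(Y^b)\le(N+1)(J+\omega d)+\tfrac34\eps d\le\eps d.
\]
Since the values of the personal bests do not increase, the bound also holds in round $T$.
For the original dynamics, the total failure probability is at most $C\eps^2\le\eps$.
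The number of evaluations is $N(T+1)\le6\tau Ad/\eps$.
\end{proof}

\section{Analysis of PSO for Nonseparable Objectives}\label{sec:gen}

\noindent
We now assume only \ref{A1} and \ref{A2}.
The optimal value of a coordinate may then change many times as the other coordinates move, so the swarm has to remain able to explore all of them.
We call a coordinate $k$ \emph{improvable} at $x$ if
\[
\min_{|t|\le1/\eps}\TE(x+te_k)<\TE(x)-\eps.
\]
This is a nonlocal notion.
For small $\eps$, every nonzero coordinate of a local minimizer of \eqref{eq:rastrigin} is improvable.

Let $2\le N\le1/\eps$.
We use \eqref{eq:tuning} in one of the following two regimes, where $r$ is an auxiliary length.
\begin{enumerate}[label=(R\arabic*),leftmargin=40pt]
\item $p\le1/2$ and $\vartheta=\eps/4$. We take $r=\eps^{36}$, $\tau=\eps^{-28}$ and $A=\eps^{-70}$.
\item $p\le\eps^{16}$ and $\vartheta=0$. We take $r=2^{-1/p}$ and $\tau=2\eps^{-9}/\varkappa$. The number $A$ is sufficiently large in terms of $\eps$, $L$, $\mu$ and the method parameters, and is independent of $d$.
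\end{enumerate}
In both regimes $\beta=1/A$.
For small $\eps$, the value $h=\eps^5$ is admissible and
\begin{equation}\label{eq:budget}
\varkappa\tau r^p\ge\eps^{-9}.
\end{equation}
In (R2) the noise level is tied to $\eps$.
It is therefore important that, in this regime, the constants $C$ of the next two lemmas and the required smallness of $\eps$ depend only on $L$ and $\mu$.

\subsection{Progress and Absence of Premature Consensus}
We first bound the number of improvable coordinates in which a particle differs from the consensus point.

\begin{lem}\label{lem:progress}
Let $J^i_n$ be the set of coordinates $k$ that are improvable at $Y^i_n$ and satisfy $|\Delta^i_{n,k}|\ge r$.
Then $\EE|J^i_\nu|\le C\eps^5d$.
\end{lem}

\begin{proof}
By \eqref{eq:apriori}, at most $\eps^5d$ coordinates have $|\partial_k\TE(Y)|>\eps^{-3}$.
Consider any other $k\in J^i_n$, and choose $|t_k|\le1/\eps$ with $\TE(Y+t_ke_k)<\TE(Y)-\eps$.
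On one side of $t_k$, the linear term of the Taylor expansion at $t_k$ is nonpositive.
So there is an interval $I_k\subset[-2/\eps,2/\eps]$ of length $\sqrt{\eps/(2L)}$ on which $\TE(Y+te_k)\le\TE(Y)-3\eps/4$.
All $t\in I_k$ satisfy $3\eps/4\le\eps^{-3}|t|+Lt^2/2$, and hence $|t|\ge\eps^4/2$.

On the event of Lemma~\ref{lem:jump} for $I_k$, the index $k$ is therefore the only one with $|S_k|>h$.
These events are thus disjoint, and on each of them the proposal is accepted with a gain of at least $\eps/2$.
Since $p\le1/2$, we obtain
\[
\EE_n[\TE(Y_n)-\TE(Y_{n+1})]\ge\frac{\eps^3\varkappa(\eta r)^p}{C(L)}\,\big(|J^i_n|-\eps^5d\big).
\]
The total gain is at most $d/\eps$.
Summing over $n<T$ and using \eqref{eq:budget} gives the claim.
\end{proof}

We say that a coordinate $k$ \emph{collapses} if $|Y^i_{n,k}-Y^j_{n,k}|<2r$ for some $i\ne j$ and some $n\le T$.
The next lemma rules out premature consensus during the time that Lemma~\ref{lem:progress} requires.

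\begin{lem}\label{lem:collapse}
The expected number of collapsing coordinates is at most $C\eps^3d$.
\end{lem}

\begin{proof}
By \ref{A2}, the expected number of coordinates in which two particles start within $\eps^5$ of each other is at most $CN^2\eps^5d\le C\eps^3d$.
We discard these coordinates and treat the two regimes separately.

\noindent\textit{Regime (R1).}
Let $G_k=L+|\partial_k\TE(Y)|$, so that $\sum_kG_k^2\le Cd/\eps$.
An accepted proposal satisfies $\sum_kG_k|Z_k|>\eps/4$.
This follows from Taylor's formula if all $|Z_k|\le1$, and is obvious otherwise.
By \eqref{eq:small} it then satisfies $\sum_kG_k|S_k|>\eps/5$.
For each $k$, an accepted proposal is thus \emph{driven by $k$}, meaning that $G_k|S_k|>\eps/10$, or it belongs to the event
\[
O_k=\Big\{\sum_{j\ne k}G_j|S_j|>\eps/10\Big\}.
\]

Since $p<1$, we have $\EE\min\{1,s|W|\}\le Cs^p$ for $s\ge0$.
Together with H\"older's inequality this gives
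\[
\PP_n(O_k)\le C\sum_j(\eta G_j|\Delta_j|/\eps)^p\le C\beta/\eps\qquad\text{and}\qquad\sum_k\EE_n\min\{1,|Z_k|\}\le Cd\eta^p/\eps.
\]
Let $H_k$ be the sum of $\min\{1,|Z_k|\}\one_{O_k}$ over all particles and all rounds $n<T$.
As $O_k$ is conditionally independent of $Z_k$, we get $\EE\sum_kH_k\le CN\tau\beta d/\eps^2\le Cr\eps^3d$.
We discard the coordinates with $H_k>r$, whose expected number is at most $C\eps^3d$.

We also discard $k$ if, for some $i$ and $n<T$, the proposal is driven by $k$ and $Y^i_k+Z^i_k$ lies within $4r$ of $Y^j_k$ or of $Y^j_k+Z^j_k$ for some $j\ne i$.
Given the proposals of the other particles, this confines $S^i_k$ to at most $2N$ intervals of length $10r$.
By \eqref{eq:psi}, the density of $S_k$ on $\{G_k|S_k|>\eps/10\}$ is at most
\[
C(\eta|\Delta_k|)^p(G_k/\eps)^{1+p}\le C\eta^p\eps^{-3/2}(\Delta_k^2+G_k^2),
\]
where we used $1+2p\le2$ and $G_k\ge1$.
The expected number of coordinates discarded in this way is thus at most $CN^2\tau r\eps^{-5/2}d\le C\eps^3d$.

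Consider now a remaining coordinate $k$ and two particles.
Their distance in this coordinate is at least $4r$ at the start, and also after each round in which one of them accepts a proposal driven by $k$.
All other accepted moves have total length at most $H_k\le r$ in this coordinate.
So $k$ does not collapse.

\noindent\textit{Regime (R2).}
Fix $k$ and $i\ne j$, and let $D_n=Y^i_{n,k}-Y^j_{n,k}$.
As long as $|D_n|\ge2r$, put
\[
v_1=-(c\Delta^i_k+S^i_k)/D_n,\qquad v_2=(c\Delta^j_k+S^j_k)/D_n,\qquad\chi_n=g(v_1)+g(v_2)+g(v_1+v_2),
\]
where $g(x)=(-\log|1-x|)_+$.
Afterwards let $\chi_n=0$.
Whichever of the two proposals are accepted, it holds
\begin{equation}\label{eq:logD}
|D_{n+1}|\ge|D_n|e^{-\chi_n}-2\zeta
\end{equation}
up to the first time at which $|D_n|<2r$.

Given $\CF_n$, the variables $v_1$ and $v_2$ are independent.
Each has the law of $s'+sW$, where $s=\eta|\Delta_k|/|D_n|$ for the respective particle and $|s'|\le s$.
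We have $s\le(A\eps)^{-1/2}/r$, which is as small as we wish if $A$ is large.
Thus \eqref{eq:psi} yields
\[
\EE_n[|v|;|v|\le1/4]\le(1+t_0)s+\frac{4\varkappa s^p}{1-p}\le9\varkappa s^p,
\]
and the density of $v$ on $\{|v|>1/4\}$ is at most $2\cdot8^{3/2}\varkappa s^p$.
We use $g(x)\le2|x|$ for $|x|\le1/2$ when the variables involved are at most $1/4$ in modulus.
Otherwise we integrate over a large variable and use $\int g=2$.
Since $r^p=1/2$, this gives
\[
\EE_n\chi_n\le C\varkappa\eta^p\big(|\Delta^i_k|^p+|\Delta^j_k|^p\big)
\]
with an absolute constant $C$.

The sum over all rounds, pairs and coordinates therefore has expectation at most $C\varkappa\tau N^2d/\eps\le C\eps^{-12}d$.
We discard the coordinates in which $\sum_{n<T}\chi_n>\eps^{-15}$ for some pair.
Their expected number is at most $C\eps^3d$.
In the remaining coordinates, \eqref{eq:logD} gives by induction
\[
|D_n|\ge\eps^5\exp(-\eps^{-15})-2\zeta T\ge2r,
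\]
because $r\le2^{-1/\eps^{16}}$, and because $2\zeta T\le r$ for large $A$.
\end{proof}

\subsection{Convergence of PSO to a Coordinatewise Global Minimizer}
The two lemmas combine to the main result of this section.

\begin{thm}\label{thm:gen}
Let \ref{A1} and \ref{A2} hold, and let $\Lambda<0$ and $\alpha\in[0,\infty]$.
There is an $\eps_0>0$ such that the following holds for all $d\ge1$, $\eps\le\eps_0$ and $2\le N\le1/\eps$, in either of the regimes (R1) and (R2).
With probability at least $1-\eps$, one of the personal bests in a uniformly chosen round $\nu<T$ has at most $(\eps+1/N)d$ improvable coordinates.
If $N=2$ or $\alpha=\infty$, then with the same probability the worst personal best in that round has at most $\eps d$ improvable coordinates.

The number of evaluations is at most $3N\tau Ad$ and is thus linear in $d$.
In (R1), $\eps_0$ depends on $L$, $\mu$ and the method parameters.
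In (R2), it depends only on $L$ and $\mu$.
\end{thm}

\begin{remark}
By Lemma~\ref{lem:window}, both regimes contain an interval of noise levels just below $\sigma_c$.
In (R1) this interval does not depend on $\eps$, and the cost is polynomial in $1/\eps$.
Regime (R2) keeps the original memory rule, but the interval shrinks with $\eps$, and we do not quantify how $A$ depends on $\eps$.
For (S1), inertia is needed to reach either regime, since \eqref{eq:osc} with $m=0$ has the tail index $1+2\gamma\lambda/\sigma^2>1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemmas~\ref{lem:progress} and~\ref{lem:collapse} and Markov's inequality, with probability at least $1-C\eps^2$ there are at most $\eps d$ coordinates that collapse or belong to some $J^i_\nu$.
Any other coordinate $k$ can be improvable at $Y^i_\nu$ only if $|\Delta^i_{\nu,k}|<r$.
Since $k$ does not collapse, this inequality holds for at most one particle.
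Hence some particle satisfies it in at most $d/N$ of these coordinates.

If $N=2$ or $\alpha=\infty$, the vector $\Delta^i_\nu$ of the worst particle is its difference to the best particle, multiplied by a factor of at least $1/2$.
The worst particle then satisfies the inequality in none of these coordinates.
Returning to the original dynamics costs a further probability of $2\eps^2$.
\end{proof}

As in \cite{HQR}, a tractability condition turns this into a statement about global minimizers.

\begin{cor}\label{cor:gen}
Let $N=2$ in Theorem~\ref{thm:gen}, and take $\eps_0\le1/4$.
\begin{enumerate}[label=(\alph*),leftmargin=30pt]
\item Assume that for some $K>0$
\begin{equation}\label{eq:tract}
\TE(x)-\underline\TE\le K\max_k\sup_{t\in\RR}\big(\TE(x)-\TE(x+te_k)\big)\qquad\text{for all }x\in\RR^d.
\end{equation}
Then, in regime (R1) with $\eps\le\eps_0/d$, it holds $\min_i\TE(Y^i_T)-\underline\TE\le K\eps$ with probability at least $1-\eps$.
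Any accuracy $\delta$ is thus reached at a cost polynomial in $d$, $K$ and $1/\delta$.
\item Assume that $\TE(x)=\sum_kf_k(x_k)+H(x)$ has the minimizer $x^*=0$, where $f_k(0)=0$, $f_k(t)\ge\mu t^2$, $|\partial_k^2H|\le\mu/2$ and $\|\nabla H(x)\|_1\le\frac\mu2\|x\|_1$.
Then, in either regime, the worse personal best $x$ in round $\nu$ satisfies $\|x-x^*\|_1\le C(L,\mu)\eps^{1/4}d$ with probability at least $1-\eps$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $x$ be the worse personal best in round $\nu$.
We work on the event constructed in the proof of Theorem~\ref{thm:gen}, on which \eqref{eq:apriori} holds.

(a) Since $\eps d<1$, no coordinate is improvable at $x$.
By \eqref{eq:apriori}, every $t$ with $\TE(x+te_k)\le\TE(x)$ satisfies $|t|\le2\sqrt{d/\eps}\le1/\eps$.
So the right-hand side of \eqref{eq:tract} is at most $K\eps$.

(b) At most $2\eps d$ coordinates are improvable or satisfy $|x_k|>1/\eps$.
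By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, they contribute at most $C\eps^{1/4}d$ to $\|x\|_1$.
For every other coordinate we have
\[
\eps\ge\TE(x)-\TE(x-x_ke_k)\ge\tfrac34\mu x_k^2-|x_k||\partial_kH(x)|,
\]
and hence $\frac34\mu|x_k|\le|\partial_kH(x)|+\sqrt\eps$.
Summation gives $\frac34\mu\|x\|_1\le\frac12\mu\|x\|_1+C\eps^{1/4}d$.
\end{proof}

\begin{remark}
Condition \eqref{eq:tract} holds with $K=Ld/\mu$ under the Polyak--\L ojasiewicz inequality $|\nabla\TE|^2\ge2\mu(\TE-\underline\TE)$.
Unlike that inequality, it allows spurious local minima.
For instance, let $\TE(x)=\sum_kf_k(x_k)+H(x)$ with $f_k$ as in (b), and let $H$ be any convex function with $H\ge H(0)=0$ and $\partial_k^2H\le\mu$.
Then
\[
\sum_k\big(\TE(x)-\TE(x-x_ke_k)\big)\ge\frac12\sum_kf_k(x_k)+\langle x,\nabla H(x)\rangle\ge\frac12\TE(x),
\]
so \eqref{eq:tract} holds with $K=2d$.
This covers the Rastrigin function plus $|Qx|^2/32$ for any matrix $Q$ with $\|Q\|\le1$, where every pair of variables may interact.
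\end{remark}

\section{On the Necessity of a Weak Social Coupling}\label{sec:freeze}

\noindent
It remains to explain why $c$ has to depend on $d$.
If the coupling is too strong, a proposal changes many coordinates at once, and the memory rejects it with overwhelming probability.
The conventions \eqref{eq:tuning} are not in force in this section.

\begin{thm}\label{thm:freeze}
Let $\TE$ be the Rastrigin function \eqref{eq:rastrigin}, and let $\Lambda<0$, $\alpha\in[0,\infty]$, $\vartheta\ge0$ and $c\le1/40$.
Let the particles start at rest in local minimizers contained in $[-2,2]^d$.
Assume for each $i$ that either $\Delta^i_0=0$ or $|\Delta^i_{0,k}|\ge1/4$ for all $k$.
If $\delta\in(0,1)$ and $\ell\ge C\log(2NTd/\delta)$, then the probability that any personal best changes within $T$ rounds is at most
\begin{equation}\label{eq:freeze}
\delta+CNT\min\Big\{d\eta^p,\ \exp\big(-d\eta^{\min\{p,2\}}/C\big)\Big\}.
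\end{equation}
\end{thm}

\begin{remark}
Let $t_1$ and $t_2$ be the local minimizers of $f$ near $1$ and $2$.
For even $d$, the two particles $(t_1,t_2,t_1,\dots)$ and $(t_2,t_1,t_2,\dots)$ satisfy the hypothesis for every $\alpha$.
Their coordinates are bounded and separated, which is all that the proof of Theorem~\ref{thm:gen} uses about the initial data.

For $p<2$ and a polynomial budget, \eqref{eq:freeze} shows that even a single improvement requires $c\lesssim(\log d/d)^{2/p}$.
This matches \eqref{eq:tuning} up to the logarithm.
For $p>2$ and any $c\le1/40$, the minimum in \eqref{eq:freeze} is $O(d(\log d/d)^{p/2})$.
So the degree of a general polynomial bound has to grow with $p$, as it does in Theorem~\ref{thm:sep}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
By Lemma~\ref{lem:reduction} we may pass to the reduced dynamics with $\zeta=\delta/(Cd)$.
Until the first acceptance we have $\Delta^i_n=\Delta^i_0$.
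It therefore suffices to bound the probability that one proposal from the initial configuration is accepted.

A local minimizer $t\in[-2,2]$ of $f$ satisfies $|\sin2\pi t|\le4/(5\pi)$ and $f''(t)\ge0$, so it lies within $1/20$ of an integer.
Since $f$ is convex within $1/4$ of each integer, $f\ge f(t)$ on $[t-1/5,t+1/5]$.
As $c|\Delta_k|\le1/10$, acceptance requires $|S_k|>1/20$ for some $k$.
This is impossible if $\Delta=0$, and it has probability at most $Cd\eta^p$ in general.

For the second bound, let $t_k=Y_k+c\Delta_k$.
Then $f(Y_k)\le f(t_k)\le6$ and $\cos2\pi t_k\ge0$, so that
\[
f(t_k+z)+f(t_k-z)-2f(t_k)=2z^2+5\cos(2\pi t_k)(1-\cos2\pi z)\ge2z^2.
\]
The functions $g_k(z)=\min\{f(t_k+z)-f(t_k),7\}$ are therefore uniformly Lipschitz and satisfy
\[
|g_k(z)|\le C\min\{|z|,1\},\qquad g_k(z)+g_k(-z)\ge\min\{z^2,1\}.
\]
Put $v_k=\EE\min\{S_k^2,1\}$.
Since $S_k$ is symmetric, for a small absolute constant $s>0$ we obtain
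\[
\EE e^{-sg_k(S_k)}\le1-sv_k/2+Cs^2v_k\le e^{-sv_k/4}.
\]
By \eqref{eq:psi} and $|\Delta_k|\ge1/4$, we have $v_k\ge\eta^{\min\{p,2\}}/C$.
Acceptance implies $\sum_kg_k(S_k)<Cd\zeta\le1$.
By independence and Markov's inequality, this has probability at most $\exp(s-s\sum_kv_k/4)$.
A union bound over particles and rounds completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

\noindent
We have shown that PSO with memory, run with a weak social coupling and with logarithmically many steps between evaluations, avoids the curse of dimensionality on multimodal objectives that can be improved one coordinate at a time.
For separable objectives this holds at every noise level below the explosion threshold, and the cost is linear in $d$ above the threshold of mean-square stability.
Closer to the explosion threshold, no separability is needed to reach an approximate coordinatewise global minimizer at linear cost.
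The selection is done by the personal bests, the sparse moves come from the anisotropic noise, and the weight parameter $\alpha$ plays no role.

The main open problem is the case $\ell=1$, in which an accepted move interrupts the growth of the other coordinates and consecutive proposals are strongly dependent.
It would also be of interest to obtain a polynomial dependence on $1/\eps$ in regime (R2).
Finally, our exponents of $1/\eps$ are large and have not been optimized, so the bounds describe the scaling in $d$ and do not predict practical running times.

\end{document}
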